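# A BERNSTEIN–VON MISES THEOREM FOR DIRICHLET PRIORS WHEN NO OBSERVATION IS EXACT

Claude

*Autonomous unpublished manuscript*

*Abstract:* A distribution $P$ on an arbitrary measurable space has a fixed Dirichlet prior, and every draw from $P$ is censored or corrupted by a known kernel. We assume that the true distribution is identifiable and has finite relative entropy with respect to the prior mean. We also assume an envelope condition on the likelihood ratios, which keeps mixtures near the true one from vanishing, and that the suitably weighted kernels form a Donsker class. Nothing is assumed about the degree of ill-posedness. We prove three results.

1. The posterior of the density of the data contracts faster than $n^{-1/4}$.
2. The posterior is asymptotically normal and efficient, jointly for all linear functionals of $P$ with a bounded least favourable direction.
3. Without the Donsker condition such a functional can fail even to contract at rate $n^{-1/2}$, although the other assumptions hold.

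*Key words and phrases:* Bayesian nonparametrics, censoring, deconvolution, Dirichlet process mixtures, semiparametric efficiency.

## 1. Introduction

Sethuraman (1994) constructed the Dirichlet measure $\mathcal D_\alpha$ on an arbitrary measurable space $(\mathcal X,\mathcal B)$. His closing example, developed in Doss (1994), uses the construction to compute the posterior when a draw from $P$ is seen only indirectly. Our purpose is to show that such posteriors give efficient estimates and correct intervals for a general class of observation schemes.

Let $\alpha$ have total mass $M\in(0,\infty)$ and put $\beta=\alpha/M$. Let $k_x(s)$, $x\in\mathcal X$, be jointly measurable probability densities with respect to a measure $\lambda$, and put $k_P=\int k_x\,P(dx)$. The data $S_1,\dots,S_n$ are i.i.d. with a law $Q$ whose density $k_{P_0}$ is everywhere positive. We write $\mu g=\int g\,d\mu$. The empirical measure is $Q_n$, and $\mathbb G_n=\sqrt n(Q_n-Q)$. Define

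$$\ell_x=k_x/k_{P_0},\qquad q_P=k_P/k_{P_0},\qquad L(P)=\prod_{i\le n}q_P(S_i).$$

The posterior is proportional to $L(P)\mathcal D_\alpha(dP)$, and $E_n$ denotes expectation under it. We write $\Pr$ for the joint law of the data and a posterior draw $P$, and $o_\Pi(1)$ for a term that tends to zero in $\Pr$-probability. Outer probability is understood for suprema.

Let $\mathcal K$ be the closure of $\{\ell_x\}$ in $L^1(Q)$. We use four conditions.

**C1** $P_0\ll\beta$ and $\kappa=P_0\log(dP_0/d\beta)<\infty$.

**C2** The image of $P_0$ under $x\mapsto\ell_x$ is the only probability measure on $\mathcal K$ whose mean is the constant function 1.

**C3** There are $\delta>0$ and a function $w\ge1$ with $Qw^8<\infty$ such that $\ell_x\le w$ for all $x$, and $q_P\ge1/w$ for all $P$ in $\mathcal U=\{P:Q|q_P-1|<\delta\}$.

**C4** The class $\{w^3\ell_x:x\in\mathcal X\}$ is $Q$-Donsker.

If $\mathcal X$ is a compact metric space and $x\mapsto\ell_x$ is continuous, C2 follows from ordinary identifiability of $P_0$. If $w$ is constant, C4 says that the $\ell_x$ themselves form a Donsker class.

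For a bounded measurable $h$ on $\mathcal X$ put

$$v=Bh=\int h(x)\ell_x\,P_0(dx),\qquad f(x)=Q(v\ell_x),\qquad \sigma^2=\operatorname{Var}_Q v. \tag{1.1}$$

We then say that the functional $Pf$ has the *bounded least favourable direction* $h$. The submodel $(1+t(h-P_0h))\,dP_0$ has score $v-Qv$, and $Pf$ has derivative $\sigma^2$ along it. So $\sigma^2$ is the information bound, and $Q_nv=P_0f+(Q_n-Q)v$ is an efficient centering. These scores are dense in the tangent space at $P_0$.

Define also

$$\chi^2(P)=Q\frac{(q_P-1)^2}{q_P},\qquad H_n(x)=\sqrt n\,\{Q(\ell_xq_P)-Q_n\ell_x\},$$

so that $P_0(hH_n)=\sqrt n(Pf-Q_nv)$. Let $W(x)=\mathbb G\ell_x$, where $\mathbb G$ is the $Q$-Brownian bridge. Under C1–C4 we establish the following properties.

**B1** $\sqrt n\,\chi^2(P)=o_\Pi(1)$.

**B2** For every bounded $h$, the posterior law of $\sqrt n(Pf-Q_nv)$ converges to $N(0,\sigma^2)$.

**B3** The posterior law of $H_n$ converges to the law of $W$ in $L^1(P_0)$.

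Convergence means that the bounded Lipschitz distance tends to zero in probability. Property B3 is the version of B2 that is uniform over $|h|\le1$. If $\sigma>0$, B2 implies that the posterior median of $Pf$ is efficient and that equal-tailed credible intervals have their nominal coverage in the limit.

We now describe earlier work. For exact data, asymptotic normality goes back to Lo (1983); see also Ray and van der Vaart (2021). Kim and Lee (2004) treat right censoring and Kim (2009) treats double censoring. In both schemes part of the sample is exact. Chae (2023) proves a Bernstein–von Mises theorem for current status data on a sufficiently sparse grid.

The general theorems of Bickel and Kleijn (2012) and Castillo and Rousseau (2015) require contraction rates, together with stability under a shift in the least favourable direction. Franssen, Nguyen and van der Vaart (2024) develop this approach for the Euclidean parameter of a semiparametric mixture, and verify its conditions in the frailty and errors-in-variables models.

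For a general kernel the obstacle is discreteness. If $P_0$ is continuous, the shift from $P$ to $P+hP_0/\sqrt n$ leads out of the discrete measures. One may reweight the atoms of $P$ by $h$ instead. This leaves a bias term involving $\int h\ell_x\,d(P-P_0)$, and a rate for $k_P$ gives no rate for that quantity without further structure. We know of no earlier theorem that gives B2 for Dirichlet mixtures without such structure or a separate hypothesis on the bias.

For maximum likelihood there is a way around this obstacle. The gradient $x\mapsto Q_n(\ell_x/q_P)-1$ is nowhere positive at the maximizer (Lindsay (1983)), and the model is convex. Van de Geer (1997) uses convexity to prove efficiency in mixture models; see also Geskus and Groeneboom (1999). We borrow this outline. The new step is a one-sided bound on the gradient at a *posterior draw*, with no logarithmic loss.

Section 2 gives two inequalities for the prior. Section 3 combines them along a tree of partitions to bound the gradient. Section 4 proves B1–B3, and Section 5 shows that C4 cannot be dropped. Section 6 gives examples.

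## 2. Two Ways of Moving Mass in a Dirichlet Measure

In this section $E$ is expectation under $\mathcal D_\alpha$. Write $P_C=P(\cdot\cap C)/P(C)$. For a finite partition into sets of positive $\alpha$-measure, the vector of masses and the measures $P_C$ are mutually independent, and $P_C\sim\mathcal D_{\alpha(\cdot\cap C)}$ (Ghosal and van der Vaart (2017), Chapter 4).

Fix sets $C'\subset C$ with $\alpha(C')>0$, and a measurable function $\Phi\ge0$ of $P$. The first lemma moves mass into a set that already has enough of it.

**Lemma 2.1.** *For $t>0$,*

$$E\big[\Phi(P+t(P_{C'}-P_C));\ P(C')\ge2t\big]\le2^{M+1}E\Phi(P).$$

**Proof.** Put $a=\alpha(C')$ and $b=\alpha(C\setminus C')$. If $b=0$ nothing is moved. Otherwise condition on $P(C)$, on $P_{C'}$ and $P_{C\setminus C'}$, and on the restriction of $P$ to the complement of $C$. The remaining variable $V=P(C')/P(C)$ has the Beta$(a,b)$ density $\rho$.

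The move replaces $V$ by $V'=V+u(1-V)$, where $u=t/P(C)$. On the given event $u\le V/2\le1/2$, so $V\le V'\le2V$. The density of the image, divided by $\rho(V')$, is

$$\frac{\rho(V)}{(1-u)\rho(V')}=\Big(\frac{V'}V\Big)^{1-a}(1-u)^{-b}\le2^{M+1}.\qquad\square$$

The second lemma places a new atom in a set that has little mass. What matters is that the constant does not depend on $\tau$.

**Lemma 2.2.** *For $\tau>0$,*

$$\frac1\tau\int_\tau^{2\tau}\!\!\int_{C'}E\big[\Phi(P+t(\delta_y-P_C));\ P(C)\ge4\tau,\ P(C')<16\tau\big]\,\alpha(dy)\,dt\le18\cdot2^ME\Phi(P).$$

**Proof.** Condition on $p=P(C)\ge4\tau$ and on the restriction $P^\circ$ of $P$ to the complement of $C$. Put $R=P_C$ and $a=\alpha(C)$.

If $y$ is drawn from $R$, then given $y$ the law of $R$ is $\mathcal D_{\alpha(\cdot\cap C)+\delta_y}$. This is also the law of $u\delta_y+(1-u)R$ with an independent $u\sim\text{Beta}(1,a)$ (Sethuraman (1994), Theorem 4.3 and Lemma 3.1). Hence, for $\Psi\ge0$,

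$$E\int\Psi(R,y)R(dy)=\int_C\int_0^1(1-u)^{a-1}E\Psi(u\delta_y+(1-u)R,y)\,du\,\alpha(dy). \tag{2.1}$$

This known identity is studied in Last (2020). Apply it to

$$\Psi(R,y)=\Phi(P^\circ+pR)\,1\{y\in C',\ pR(C')\le18\tau\}.$$

The left side is at most $(18\tau/p)E\Phi(P)$. On the right keep only $u=t/p$ with $\tau\le t\le2\tau$. For these values $(1-u)^{a-1}\ge2^{-M}$, and the mass constraint in $\Psi$ holds whenever $P(C')<16\tau$. Since $du=dt/p$, the factor $1/p$ cancels. Now remove the conditioning. $\square$

## 3. A One-Sided Bound for the Gradient of the Likelihood

Assume C1–C4 in this section and the next. Put $\|g\|^2=Q(w^6g^2)$. On the functions bounded by $w$, this norm gives the same topology as $L^1(Q)$. We need three preparatory lemmas.

**Lemma 3.1.** *The set $\mathcal K$ is compact. It has nested Borel partitions $\mathcal C_1,\mathcal C_2,\dots$ such that the cells of $\mathcal C_l$ have diameter at most $2^{-l}$, their boundaries are null for the image of $P_0$, and their number $N_l$ satisfies $\log N_l=o(4^l)$.*

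**Proof.** By C4 the Brownian bridge indexed by $\{w^3\ell_x\}$ has bounded, uniformly continuous paths. Sudakov's theorem then gives $\epsilon^2\log N(\epsilon)\to0$ for the covering numbers in the standard deviation metric (Ledoux and Talagrand (1991), Corollary 3.19). The means $Q(w^3\ell_x)$ are bounded, so the same holds for $\|\cdot\|$. In particular $\mathcal K$ is compact.

Take a minimal $2^{-l-2}$-net. Around each of its points choose a ball with null boundary and radius between $2^{-l-2}$ and $2^{-l-1}$. Make the balls disjoint and intersect them with the cells of the previous level. Then $\log N_l\le\sum_{j\le l}\log N(2^{-j-2})=o(4^l)$. $\square$

We identify each cell with its preimage in $\mathcal X$ and ignore cells of $\alpha$-measure zero. Let $C_l(x)$ be the cell of level $l$ containing $x$.

**Lemma 3.2.** *We have $\|q_P-1\|=o_\Pi(1)$; this needs only C1, C3 and compactness of $\mathcal K$. Further, for each cell $C$,*

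$$P(C)-P_0(C)=o_\Pi(1),\qquad\Big\|\int_C\ell_x\,d(P-P_0)\Big\|=o_\Pi(1).$$

**Proof.** Take a finite partition of $\mathcal K$ into sets of small diameter. Since $P_0\ll\alpha$, there is positive prior probability that $P$ gives these sets nearly the same masses as $P_0$ does. For such $P$ the norm $\|q_P-1\|$ is small. Hence $P\in\mathcal U$, and $Q\log(1/q_P)\le Q(w|q_P-1|)$ is small. Thus $k_{P_0}$ is in the Kullback–Leibler support of the prior.

All the $q_P$ lie in the closed convex hull of $\mathcal K$, which is compact. The theorem of Schwartz (1965) therefore gives consistency in $L^1$, which is the first assertion.

Suppose $\|q_{P_j}-1\|\to0$. By compactness and C2, the images of $P_j$ on $\mathcal K$ converge weakly to the image of $P_0$. So $P_j(C)\to P_0(C)$ for every cell. The integrals converge as well, as one sees by subdividing $C$ into cells of a higher level. $\square$

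**Lemma 3.3.** (i) $\sup_x|\mathbb G_n\{\ell_x(1/q_P-1)\}|=o_\Pi(1)$.

(ii) *For each cell $C$,* $Q_n\big|\int_C\ell_x\,d(P-P_0)\big|=o_\Pi(1)$.

(iii) *Fix $\eta>0$. With probability tending to one,*

$$Q_n\{w^2(\ell_x-\ell_y)^2\}\le2\cdot4^{-l}\quad\text{whenever }C_l(x)=C_l(y)\text{ and }4^{-l}\ge\eta/\sqrt n. \tag{3.1}$$

**Proof.** For classes with square integrable envelopes, the Donsker property is preserved by symmetric convex hulls, by limits that are both pointwise and in $L^2$, and by pointwise Lipschitz transformations (van der Vaart and Wellner (1996), Theorems 2.10.2, 2.10.3 and 2.10.6). So the functions $w^3\int_C\ell_x\,dP$, with $P$ discrete, form a Donsker class. So do the functions in (ii), and (ii) follows from Lemma 3.2.

For $P,P'\in\mathcal U$,

$$|\ell_x(1/q_P-1)-\ell_y(1/q_{P'}-1)|\le w|\ell_x-\ell_y|+w^3|q_P-q_{P'}|.$$

Hence the functions in (i), with $P\in\mathcal U$ discrete, form a Donsker class. Their $L^2(Q)$ norms are at most $\|q_P-1\|$. Asymptotic equicontinuity and Lemma 3.2 give (i).

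The functions $w^2(\ell_x-\ell_y)^2$ are Lipschitz in $(w^3\ell_x,w^3\ell_y)$, so they too form a Donsker class. Their means are at most $\|\ell_x-\ell_y\|^2$, and their $L^2(Q)$ norms are at most $\|\ell_x-\ell_y\|$. Thus $Q_n-Q$ is uniformly $O_P(n^{-1/2})$ on this class, which proves (3.1) when $4^{-l}\ge n^{-1/4}$. For the remaining levels equicontinuity makes it uniformly $o_P(n^{-1/2})$, which is again enough. $\square$

Define the scaled gradient and its cell averages by

$$G(x)=\sqrt n\,\{Q_n(\ell_x/q_P)-1\},\qquad G_l(x)=P_{C_l(x)}G.$$

The averages involve only the values of $G$ at atoms of $P$. The next theorem says that $G$ rarely exceeds them by much, even at points where $P$ has no mass.

**Theorem 3.4.** *Let $0<\eta\le1$, and choose $m\ge1$ such that*

$$\log N_{l+1}+l\le\eta^24^l\quad\text{for all }l\ge m. \tag{3.2}$$

*There is a constant $c$, depending only on $M$ and $\kappa$, such that*

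$$\limsup_n\Pr\{P_0(G-G_m)_+>\sqrt\eta\}\le c\sqrt\eta .$$

**Proof.** Note that (3.2) gives $2^{-m}\le\eta$. Put $\tau_l=\eta4^l/\sqrt n$, and call a cell of level $l$ *heavy* if $P(C)\ge4\tau_l$. The parent of a heavy cell is heavy. A level that has a heavy cell satisfies $4^{-l}\ge\eta/\sqrt n$.

Let $\mathcal V$ be the set of $P\in\mathcal U$ for which every cell of level $m$ with positive $P_0$-mass is heavy. By Lemma 3.2, $\Pr(P\in\mathcal V)\to1$. By Lemma 3.3 and Markov's inequality it suffices to show, for data satisfying (3.1), that

$$E_n[P_0(G-G_m)_+;\mathcal V]\le c\eta. \tag{3.3}$$

Let $P\in\mathcal V$ and let $C$ be a heavy cell of level $l$. Let $\mu$ be a probability measure on $C$, and let $0<t\le P(C)/2$. The numbers $z_i=t(q_\mu-q_{P_C})(S_i)/q_P(S_i)$ are at least $-1/2$, so $\log(1+z_i)\ge z_i-z_i^2$. By C3, Jensen's inequality and (3.1),

$$\log\frac{L(P+t(\mu-P_C))}{L(P)}\ge\sqrt n\,t\,(\mu G-P_CG)-2nt^24^{-l}. \tag{3.4}$$

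If $C_m(y)$ is heavy, let $J=J(y)$ be the last level at which $C_l(y)$ is heavy. It is finite because $\tau_l\to\infty$. At the point $y$,

$$G-G_m=\sum_{m\le l<J}(G_{l+1}-G_l)+(G-G_J). \tag{3.5}$$

*Steps between heavy cells.* Fix $y$ and $l\ge m$. Take $C=C_l(y)$, $C'=C_{l+1}(y)$ and $t=2^l/\sqrt n\le\tau_l$. If $C'$ is heavy then $P(C')\ge2t$. Apply Lemma 2.1 with $\Phi=L$, divide by $EL(P)$, and use (3.4) with $\mu=P_{C'}$. This gives

$$E_n\big[\exp\{2^l(G_{l+1}-G_l)(y)-2\};\ \mathcal V,\ C'\text{ heavy}\big]\le2^{M+1}.$$

Since $z_+\le e^z$, the positive parts of the terms of the sum in (3.5) contribute to (3.3) at most

$$e^22^{M+1}\sum_{l\ge m}2^{-l}\le e^22^{M+2}\eta. \tag{3.6}$$

*The last step.* Put $Z(y)=(G(y)-G_J(y)-9\eta)_+$ if $P\in\mathcal V$ and $C_m(y)$ is heavy, and $Z(y)=0$ otherwise. Let $l\ge m$, and let $C'$ be a cell of level $l+1$ with parent $C$. For $y\in C'$, the event $J(y)=l$ is exactly

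$$P(C)\ge4\tau_l,\qquad P(C')<16\tau_l.$$

Suppose also that $Z(y)>0$ and $\tau_l\le t\le2\tau_l$. Then the right side of (3.4), with $\mu=\delta_y$, is at least

$$\eta4^l(Z(y)+9\eta)-8\eta^24^l\ge Z(y)/\eta+\eta^24^l.$$

Lemma 2.2 with $\Phi=L$ and $\tau=\tau_l$ therefore gives

$$E_n\int_{C'}1\{J=l,\ Z>0\}\,e^{Z/\eta}\,d\alpha\le18\cdot2^Me^{-\eta^24^l}.$$

Sum over $C'$ and $l$. By (3.2), $\sum_{l\ge m}N_{l+1}e^{-\eta^24^l}\le1$, so

$$E_n\,\beta(e^{Z/\eta})\le1+18\cdot2^M/M.$$

The variational inequality for relative entropy states that $P_0(Z/\eta)\le\kappa+\log\beta(e^{Z/\eta})$. With Jensen's inequality it yields

$$E_nP_0Z\le\eta\{\kappa+\log(1+18\cdot2^M/M)\}.$$

Since $(G-G_J)_+\le Z+9\eta$, this bound and (3.6) prove (3.3). $\square$

## 4. The Posterior Distribution is Asymptotically Normal

We first find the limit of the cell averages. Let $W_m$ be the function obtained by averaging $W$ over the cells of level $m$ with respect to $P_0$.

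**Lemma 4.1.** *For fixed $m$, the posterior law of $G_m$ converges to the law of $W_m$ in $L^1(P_0)$. In particular $P_0G_m=o_\Pi(1)$.*

**Proof.** Let $g$ be constant on the cells of level $m$. Put $u=g/\sqrt n$ and $dP^u=(1+u)\,dP/(1+Pu)$. This map fixes each $P_C$ with $C\in\mathcal C_m$. It translates the logarithms of the ratios of the cell masses $p_C$, and so preserves the measure $dp/\prod p_C$ on the simplex. The Dirichlet density with respect to that measure is proportional to $\prod p_C^{\alpha(C)}$. The map changes this density by a factor $1+O(n^{-1/2})$, uniformly in $p$. Hence

$$E_n\{L(P^u)/L(P)\}=1+O(n^{-1/2}). \tag{4.1}$$

Put $b_P=\int g\ell_x\,dP/q_P$, which is bounded by $\max|g|$. Uniformly in $P$ and the data,

$$\log\frac{L(P^u)}{L(P)}=\sum_i\log\Big(1+\frac{b_P(S_i)}{\sqrt n}\Big)-n\log\Big(1+\frac{Pg}{\sqrt n}\Big)=P(gG)-\frac{s_n}2+O(n^{-1/2}),$$

where $s_n=Q_nb_P^2-(Pg)^2$ is bounded. We have

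$$b_P-Bg=b_P(1-q_P)+\int g\ell_x\,d(P-P_0).$$

So Lemmas 3.2 and 3.3(ii) give $s_n=\operatorname{Var}_Q(Bg)+o_\Pi(1)$.

Equation (4.1) for $2g$ shows that $E_ne^{2P(gG)}$ is bounded. By the Cauchy–Schwarz inequality we may then replace $s_n$ by its limit in (4.1). Thus

$$E_ne^{P(gG)}\to\exp\{\operatorname{Var}_Q(Bg)/2\}\quad\text{in probability}.$$

As $g$ varies, the left side is the joint moment generating function of the variables $\int_CG\,dP$, $C\in\mathcal C_m$. The right side is that of the variables $\int_CW\,dP_0$. The joint laws therefore converge. For cells with $P_0(C)>0$, divide by $P(C)=P_0(C)+o_\Pi(1)$. This proves the first assertion. The second follows because $P_0W_m=\mathbb G1=0$. $\square$

**Theorem 4.2.** *Under C1–C4, properties B1, B2 and B3 hold.*

**Proof.** Since $Q\ell_x=1$, for $P\in\mathcal U$ we have the identity

$$G(x)+H_n(x)=\sqrt n\,Q\Big\{\ell_x\frac{(q_P-1)^2}{q_P}\Big\}+\mathbb G_n\{\ell_x(1/q_P-1)\}.$$

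The first term on the right is nonnegative, and its $P_0$-integral is $\sqrt n\chi^2(P)$. The second is uniformly $o_\Pi(1)$ by Lemma 3.3(i). Also $P_0H_n=0$. Hence

$$P_0G=\sqrt n\chi^2(P)+o_\Pi(1),\qquad P_0|G+H_n|=\sqrt n\chi^2(P)+o_\Pi(1). \tag{4.2}$$

Take $\eta$ and $m$ as in Theorem 3.4. Subtract $P_0G_m=o_\Pi(1)$ from the first relation in (4.2) and separate positive and negative parts. This gives

$$\sqrt n\chi^2(P)+P_0(G-G_m)_-=P_0(G-G_m)_++o_\Pi(1). \tag{4.3}$$

Both terms on the left are nonnegative, so Theorem 3.4 controls each of them. Since $\eta$ is arbitrary, B1 follows.

From (4.2) and (4.3),

$$P_0|H_n+G_m|\le2P_0(G-G_m)_++o_\Pi(1).$$

By Lemma 4.1 and symmetry, the posterior law of $-G_m$ converges to the law of $W_m$. The diameter bound gives $EP_0|W-W_m|\le2^{-m}\le\eta$. By Theorem 3.4, the expected bounded Lipschitz distance between the posterior law of $H_n$ and the law of $W$ thus has limit superior $O(\sqrt\eta)$. Letting $\eta\to0$ proves B3.

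Finally, $P_0(hW)=\mathbb Gv$ has law $N(0,\sigma^2)$, so B3 implies B2. $\square$

## 5. The Donsker Condition Cannot be Dropped

Let $\mathcal X=\{0,1,2,\dots\}$, and let $\lambda$ be the law of a sequence $s=(s_1,s_2,\dots)$ of independent fair signs. Fix $c_r\in(0,1/2]$ with $c_r\to0$. Put

$$k_0=1,\qquad k_j(s)=1+c_rs_j\quad\text{for }2^r\le j<2^{r+1}.$$

All mixtures lie between $1/2$ and $3/2$, so C3 holds with $w=3$. Since $\ell_j\to\ell_0$, the set $\mathcal K=\{\ell_j\}$ is compact. The mean of $s_j$ under $k_P$ is $c_rP\{j\}$, so C2 holds for every $P_0$.

**Theorem 5.1.** *If $c_r\sqrt r\to0$, then B1–B3 hold whenever C1 does. If $\limsup c_r\sqrt r=\infty$, there are a distribution $P_0$ and a bounded $h$ such that, with $\alpha=P_0$, the sequence $\sqrt n(Pf-P_0f)$ is not bounded in $\Pr$-probability.*

**Proof.** By Hoeffding's inequality, the probability that $|\mathbb G_n(\ell_j-\ell_0)|>\epsilon$ for some $j\ge2^R$ is at most $\sum_{r\ge R}2^{r+1}\exp(-\epsilon^2/8c_r^2)$. In the first case this tends to zero as $R\to\infty$. So C4 holds and Theorem 4.2 applies.

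In the second case put $\mu_i=2^{-i-1}$ for $i\ge1$. Choose $r_i$ so that $D_i=2^{r_i}$ and $a_i=c_{r_i}$ satisfy

$$a_i^2\mu_i^2\log D_i\ge i^2,\qquad D_{i+1}\ge D_i^3.$$

Let $P_0$ give mass $1/2$ to the point 0, and spread mass $\mu_i$ evenly over the block $I_i=\{D_i,\dots,2D_i-1\}$.

Drop the subscript $i$. Take $n=\lceil D^2\log D/(ia^2\mu^2)\rceil$ and put $\Lambda=na^2\mu^2/D^2$. As $i\to\infty$ we have $\Lambda=o(\log D)$ and $a^2\mu^2\Lambda\to\infty$, and eventually $n\le D^3$. We claim that

$$\Pr\{P(I)>\mu/2\}\to0. \tag{5.1}$$

Let $P^*$ be $P_0$ with the mass of $I$ and of all later blocks moved to 0. Merge those blocks into one cell, which leaves $O(D^{1/3})$ cells. By Lemma 6.1 of Ghosal, Ghosh and van der Vaart (2000), the prior probability that $\sum_j|P\{j\}-P^*\{j\}|\le2/n$ is at least $\exp\{-O(D^{1/3}\log n)\}$. On this set $n\lambda(k_P-k_{P_0})^2=O(\Lambda D)$. The densities are bounded above and below, so their Lemma 8.1 shows that, with probability tending to one,

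$$\int L\,d\mathcal D_\alpha\ge e^{-K\Lambda D} \tag{5.2}$$

for an absolute constant $K$.

Let $|P|^2=\sum_{j\in I}P\{j\}^2$, and let $\bar s$ be the vector of sample means of the $s_j$, $j\in I$. Under $P_0$, Chebyshev's inequality gives $|\bar s|\le2a\mu/\sqrt D$ with probability tending to one.

Suppose $|P|>A\mu/\sqrt D$, where $A>2$. Under $k_P$ the variable $\sum_{j\in I}P\{j\}s_j/|P|$ has mean $a|P|$. It is sub-Gaussian with an absolute constant, because $k_P\le3/2$. So under $k_P$ the event $|\bar s|\le2a\mu/\sqrt D$ has probability at most $\exp\{-c(A-2)^2\Lambda D\}$. For a large fixed $A$, Fubini's theorem and (5.2) show that the posterior mass of $\{|P|>A\mu/\sqrt D\}$ tends to zero.

Suppose instead that $|P|\le A\mu/\sqrt D$ and $P(I)>\mu/2$. By the Cauchy–Schwarz inequality, at least $N=\lceil D/(16A^2)\rceil$ points have mass above $\mu/(4D)$. In Sethuraman's construction, the mass left after $N-1$ breaks then exceeds $\mu/(4D)$. Here $M=1$, so the negative logarithm of this mass is a Gamma$(N-1)$ variable. The prior probability of the event is therefore at most

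$$\{\log(4D/\mu)\}^{N-1}/(N-1)!\le e^{-c'D\log D}.$$

Since $\Lambda=o(\log D)$, (5.2) shows that its posterior mass tends to zero. This proves (5.1).

Take $h_i=1_I-2\mu1_{\{0\}}$. Then $Bh_i=u/k_{P_0}$, where $u=(a\mu/D)\sum_{j\in I}s_j$. The function $k'=k_{P_0}-u$ lies in $[1/2,3/2]$ and does not involve the coordinates in $I$. So when $P(I)\le\mu/2$,

$$\lambda\{u(k_P-k_{P_0})/k'\}=\frac{a^2\mu}D\{P(I)-\mu\}\,\lambda(1/k')\le-\frac{a^2\mu^2}{3D}.$$

Replacing $k'$ by $k_{P_0}$ changes the left side by at most $4\lambda(u^2|k_P-k_{P_0}|)$. This is $o_\Pi(1)\,a^2\mu^2/D$, by Lemma 3.2 and the bound $\lambda u^4\le3(a^2\mu^2/D)^2$. Now $\sqrt n\,a^2\mu^2/D=a\mu\sqrt\Lambda\to\infty$, while $\mathbb G_nBh_i$ has variance at most 1. Hence $P_0(h_iH_n)\to-\infty$ in probability along our sample sizes, although $|h_i|\le1$.

Realize the experiments for all $n$ on one probability space. The maps $h\mapsto P_0(hH_n)$ are continuous and linear from the Banach space of bounded functions to the space of random variables with convergence in probability. We have shown that they are not uniformly bounded on the unit ball. By the Banach–Steinhaus theorem, $P_0(hH_n)$ is unbounded in probability for some single bounded $h$. It differs from $\sqrt n(Pf-P_0f)$ by the tight sequence $\mathbb G_nv$. $\square$

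## 6. Examples

In each example $\alpha$ is any finite measure satisfying C1, and the dimension $d$ is arbitrary.

*Censoring.* Let $X\in\mathbb R^d$ have a smooth distribution function $F_0$ with positive density $p_0$. We observe an independent inspection point $T\in[0,1]^d$ and the indicator $\Delta=1\{X\le T\}$. Suppose that the law of $T$ consists of a smooth positive density $\gamma$ on the open cube, together with atoms at the corners $\mathbf 0$ and $\mathbf 1$.

Because of the atoms, $P\in\mathcal U$ forces the distribution function of $P$ to be close to $F_0$ at the two corners when $\delta$ is small. Monotonicity then gives C3 with constant $w$. Orthants form a Vapnik–Chervonenkis class, which gives C4.

The elements of $\mathcal K$ correspond to the functions $1\{x\le\cdot\}$ with $x\in[0,1)^d$, and to three more: zero, the indicator of $\{\mathbf 1\}$, and the indicator of the cube without $\mathbf 0$. A mixing measure on these is determined by the values of the mixture in the open cube and at the two corners. So C2 holds.

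Let $f$ be smooth with compact support in the open cube, and put $c=(-1)^d\partial_1\cdots\partial_df$. Then (1.1) holds for $f-P_0f$, with

$$h=\frac1{p_0}\,\partial_1\cdots\partial_d\Big\{\frac{cF_0(1-F_0)}\gamma\Big\},\qquad v=\frac{c(T)\{\Delta-F_0(T)\}}{\gamma(T)},$$

where $v=0$ at the corners. This $h$ is bounded. The posterior of $Pf$ is therefore asymptotically normal and efficient, with $\sigma^2=\int c^2F_0(1-F_0)/\gamma$.

*Deconvolution.* On the $d$-dimensional torus let $k_x(s)=\varphi(s-x)$. Assume that $\varphi$ is positive and Lipschitz and has no vanishing Fourier coefficient. Then C2–C4 hold with constant $w$.

Let $P_0$ have a density $p_0$ bounded away from zero, and put $e_r(x)=e^{2\pi i r\cdot x}$. For the trigonometric moment $Pe_r$, (1.1) holds with $v=e_r/\hat\varphi(-r)$ and

$$hp_0=\sum_j\frac{\hat\varphi(j)\,\hat p_0(j)}{\hat\varphi(j+r)\,\hat\varphi(-r)}\,e_{j+r}.$$

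So B2 holds for its real and imaginary parts whenever this series converges absolutely. If the error coordinates are independent wrapped Laplace or wrapped Cauchy variables, the ratios $\hat\varphi(j)/\hat\varphi(j+r)$ are bounded in $j$. The single condition $\sum|\hat p_0(j)|<\infty$ then covers every trigonometric moment, although the Cauchy problem is severely ill-posed.

*Normal and Poisson mixtures.* Let $k_x$ be the standard normal density centred at $x$, with $x$ in a compact subset of $\mathbb R^d$. Alternatively let it be the Poisson density with mean $x$ in a compact subset of $(0,\infty)$. Both families are identifiable. All ratios $k_x/k_y$ are bounded by $w=Ke^{K|s|}$ for some $K$, and $w$ has moments of every order. The functions $w^3\ell_x$ are Lipschitz in $x$, with a square integrable Lipschitz constant. So C2–C4 hold, and with them B1–B3.

The results have two limits. The bounded direction is a real restriction: in the last example we make no claim about the moments of $P$, which need not have one. Also, C3 excludes censoring schemes in which a mixture close to the true one in $L^1$ can give probability zero to an observable set. This is why the first example has atoms at the corners.
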